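# Multilevel Interdiction: Trading Accuracy for Levels of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum interdiction games with a fixed number $\ell$ of levels. An attacker and a defender alternately select items within a budget, and each selection blocks its items for the next move. In the last move, the defender solves a 0–1 program whose feasible item sets are closed under taking subsets. For every $\ell\ge2$ and every constant $\rho\ge1$, we determine the level of the polynomial hierarchy for which approximating the value of such games within a factor $\rho$ is complete. This level is $\ell/\lfloor\rho\rfloor$ up to an explicit rounding, and it is never below two. When the last move is a 0–1 knapsack problem, the answer changes. We give a polynomial-time approximation scheme for the trilevel knapsack game, whose exact version is $\Sigma_3^p$-complete. For $\ell\ge4$ and $1<\rho<3/2$, we show that approximating the knapsack game is complete for level $\ell-3$.

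*Keywords:* knapsack problem; multilevel programming; fortification; approximation scheme; polynomial hierarchy

## 1. Introduction

In a multilevel program, decisions are taken one after the other, and each decision maker anticipates the reactions that will follow. Every decision contributes a quantifier, so integer programs with $\ell$ levels are typically hard for level $\ell$ of the polynomial hierarchy (Jeroslow 1985). Solvers for *mixed-integer programming* (MIP) work at level one. Methods for multilevel problems therefore depend on finding some way to remove quantifiers.

Caprara et al. (2016) do this for the bilevel knapsack problem of DeNegre (2011), in which a leader interdicts items and a follower packs some of the remaining ones. They relax the follower's integrality and dualize. This turns a $\Sigma_2^p$-complete problem into a single-level MIP, at the price of an error bounded by the profit of one item. Their exact algorithm is built around this step, and they recommend exploring it for general interdiction problems.

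In this paper, we investigate the question behind that step: *how many levels can be removed, by any method, for a given loss of accuracy?* We study the games obtained by iterating the interdiction constraint. With two levels, these are interdiction problems. With three levels, they are fortification (or defender-attacker-defender) problems, where the defender first protects some items against the attack. In DeNegre's marketing application, for instance, the smaller company may secure some regions by contract before its competitor moves.

**The literature around multilevel interdiction.** The knapsack game is $\Sigma_2^p$-complete with two levels (Caprara et al. 2014) and $\Sigma_3^p$-complete with three (Nabli et al. 2022). Boggio Tomasaz et al. (2024) extend these results to any number of fortification and interdiction rounds. Grüne et al. (2026) prove general completeness theorems for a related model, in which moves are permanent and budgets are global. Exact algorithms are given by Fischetti et al. (2019), who single out the monotonicity assumption that we adopt, and by Leitner et al. (2023) for fortification.

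For the bilevel knapsack problem, Caprara et al. (2014) give a *polynomial-time approximation scheme* (PTAS) when profits equal weights. Chen et al. (2022) give a PTAS for the general bilevel case, and Weninger (2026) gives a faster $(2+\varepsilon)$-approximation. We know of no earlier approximation scheme for the trilevel problem.

Hardness of approximation above NP was studied by Umans (1999), among others. The closest precedent for our trade-off is due to Mossel and Umans (2002). They show that approximating the VC dimension of a succinctly given set system is $\Sigma_3^p$-hard below the factor two, and lies in the class AM at the factor two.

**Results and organization of the paper.** Section 2 defines the games. The number $\ell$ of levels and the ratio $\rho$ are constants throughout.

In §3, we treat a general monotone 0–1 program at the last level, and determine the complexity of $\rho$-approximation for all $\ell\ge 2$ and $\rho\ge1$ (Theorem 3). A ratio below two removes no level at all. A ratio $\rho$ divides the number of levels by $\lfloor\rho\rfloor$, up to rounding, and no constant ratio leads below level two.

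In §4, we turn to a knapsack at the last level and give a PTAS for the trilevel game (Theorem 4). Section 5 shows that the three quantifiers removed in this way are the most that a small error can buy. For $\ell\ge4$ and $1<\rho<3/2$, approximating the knapsack game is complete for level $\ell-3$ (Theorem 5). Section 6 lists the questions that remain open.

## 2. Definitions and Preliminaries

There is a set $N$ of $n$ items with positive integer profits $p_i$. For a vector $u$ and a set $S$, we write $u(S)=\sum_{i\in S}u_i$. Every level $j=2,\dots,\ell$ has nonnegative integer costs $c^j_i$ and a nonnegative integer budget $C_j$, which define the family
$$\mathcal B_j=\{S\subseteq N:\ c^j(S)\le C_j\}.$$
The family $\mathcal B_1$ of *packings* consists of the empty set and of the sets whose incidence vector $y$ satisfies
$$Ay+Bz\le b\quad\text{for some binary vector }z, \tag{1}$$
where $A\ge0$, $B$, and $b$ are part of the input. All these families are closed under taking subsets.

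The game starts with $S_{\ell+1}=\emptyset$. For $j=\ell,\ell-1,\dots,1$, the player of level $j$ chooses
$$S_j\in\mathcal B_j\quad\text{with}\quad S_j\cap S_{j+1}=\emptyset. \tag{2}$$
The *defender* owns the odd levels and maximizes $p(S_1)$. The *attacker* owns the even levels and minimizes $p(S_1)$. We call this a *monotone game* and denote its value by $\mathrm{OPT}$. It is a *knapsack game* if (1) is a single constraint $w(S_1)\le C_1$. The knapsack game with $\ell=2$ is the problem of Caprara et al. (2016). An item is *unaffordable* at level $j$ if its cost there is $C_j+1$.

**Definition 1.** In the problem $\mathrm{GAP}_\rho$, we are given a game and an integer $T\ge0$. We must accept if $\mathrm{OPT}\le T$ and reject if $\mathrm{OPT}>\rho T$.

As usual, $\mathrm{GAP}_\rho$ belongs to a class if some language in the class separates the two cases, and hardness refers to polynomial-time many-one reductions. An estimate between $\mathrm{OPT}$ and $\rho\,\mathrm{OPT}$ decides $\mathrm{GAP}_\rho$. Conversely, binary search on $T$ turns a procedure for $\mathrm{GAP}_\rho$ into such an estimate.

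In the rest of this section, we recall the results that we use. Deciding a quantified Boolean formula with $k$ alternating blocks is $\Sigma_k^p$-complete if the first block is existential, and $\Pi_k^p$-complete otherwise. If the last block is existential, the matrix may be taken in conjunctive normal form (Stockmeyer 1976, Wrathall 1976). The knapsack problem with any fixed number of constraints has a PTAS (Frieze and Clarke 1984).

**Theorem 1 (Chen et al. 2022).** *Fix $s\ge1$ and $\varepsilon>0$. For two-level games whose packings are defined by $s$ knapsack constraints, one can find in polynomial time a feasible attack that leaves the defender a profit of at most $(s+\varepsilon)\mathrm{OPT}$.*

**Theorem 2 (Sudan 1997).** *Let at most $s$ distinct points of $\mathbb F_q^2$ be given, and let $\tau\ge d\lceil\sqrt{2(s+1)/d}\,\rceil$. The polynomials of degree at most $d$ whose graphs contain at least $\tau$ of these points can be listed in time polynomial in $s$ and $q$.*

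## 3. The Exact Trade-Off for Monotone Games

For $\ell\ge2$ and an integer $r\ge1$, put $m=\lfloor\ell/2\rfloor$ and
$$k(\ell,r)=\begin{cases}2m/r+1&\text{if $\ell$ is odd and $r$ divides $m$,}\\ 2\lceil m/r\rceil&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Fix $\ell\ge2$ and $\rho\ge1$, and let $r=\lfloor\rho\rfloor$ and $k=k(\ell,r)$. For monotone games with $\ell$ levels, $\mathrm{GAP}_\rho$ is $\Sigma_k^p$-complete if $k$ is even and $\Pi_k^p$-complete if $k$ is odd. Hardness holds even with unit profits.*

**Table 1. The Level for Which $\rho$-Approximation of Monotone Games Is Complete**

| $\ell$ | $1\le\rho<2$ | $2\le\rho<3$ | $3\le\rho<4$ | $4\le\rho<5$ | $\rho\ge5$ |
|---|---|---|---|---|---|
| 3 | 3 | 2 | 2 | 2 | 2 |
| 4 | 4 | 2 | 2 | 2 | 2 |
| 5 | 5 | 3 | 2 | 2 | 2 |
| 6 | 6 | 4 | 2 | 2 | 2 |
| 9 | 9 | 5 | 4 | 3 | 2 |

We prove membership in §3.1 and hardness in §§3.2–3.3.

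### 3.1. Bounds from Shorter Games

We group the levels into $h=\lceil\ell/2\rceil$ *rounds*. Round $i$ consists of the attack $X_i=S_{2i}$ and the defense $Y_i=S_{2i-1}$. Thus round $h$ is played first and round 1 last. We put $Y_{h+1}=\emptyset$. If $\ell$ is odd, then $X_h=\emptyset$.

For $1\le a\le b\le h$, the *window game* $G[a,b]$ consists of the rounds $b,\dots,a$, starting from $Y_{b+1}=\emptyset$. Its last move must satisfy
$$Y_a\in\mathcal B_1\cap\mathcal B_3\cap\dots\cap\mathcal B_{2a-1}, \tag{3}$$
and its payoff is $p(Y_a)$. This is a monotone game with $2(b-a+1)$ levels, or one fewer if $b=h$ and $\ell$ is odd. Let $\mathrm{OPT}[a,b]$ be its value.

**Lemma 1.** *If the intervals $[a_t,b_t]$ partition $\{1,\dots,h\}$, then*
$$\max_t\mathrm{OPT}[a_t,b_t]\le\mathrm{OPT}\le\sum_t\mathrm{OPT}[a_t,b_t].$$

*Proof.* For the first inequality, fix a window $[a,b]$. The defender plays $\emptyset$ before round $b$, plays optimally in $G[a,b]$, and then repeats $Y_a$ in every remaining round. The repetitions are legal by (2) and (3).

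For the second inequality, the attacker treats every window $[a,b]$ separately. He runs an optimal strategy for $G[a,b]$ in a simulated play $X_i',Y_i'$, starting from $Y'_{b+1}=\emptyset$. When this strategy prescribes $X_i'$, he plays $X_i=X_i'\setminus Y_{i+1}$. When the defender answers $Y_i$, he puts $Y_i'=Y_i\setminus X_i'$. The real attacks are legal, and so are the simulated defenses for $i>a$, because the families are closed under taking subsets.

An item of $Y_i\setminus Y_i'$ lies in $X_i'$ but not in $X_i$. Hence it lies in $Y_{i+1}$ but not in $Y'_{i+1}$. By induction,
$$Y_a\setminus Y_a'\subseteq Y_{a+1}\cap\dots\cap Y_{b+1}. \tag{4}$$

Define the *origin* of an item $e\in Y_1$ as the largest $i$ with $e\in Y_1\cap\dots\cap Y_i$. Let $W$ be the set of items of $Y_1$ whose origin lies in $[a,b]$. Then $W\subseteq Y_1\cap\dots\cap Y_a$, so $W$ belongs to the family in (3). By (4), we have $W\subseteq Y_a'$, so $W$ avoids $X_a'$. Thus $W$ is a legal last move of the simulated play, and $p(W)\le\mathrm{OPT}[a,b]$. These sets $W$ partition $Y_1$, and the claim follows by summation. □

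*Proof of membership in Theorem 3.* If $k$ is even, then $h\le r\lceil m/r\rceil$, and we use at most $r$ windows of at most $k/2$ rounds each. If $k$ is odd, the window that is played first gets $m/r+1$ rounds, and hence $k$ levels. The other $r-1$ windows get $m/r$ rounds each, and hence $k-1$ levels.

We accept if every window has value at most $T$. By Lemma 1, this happens when $\mathrm{OPT}\le T$, and it implies $\mathrm{OPT}\le rT\le\rho T$.

The condition on one window has one quantifier block per level. Its last block is universal and includes the vector $z$ of (1). Hence all the conditions lie in $\Sigma_k^p$ for even $k$, and in $\Pi_k^p$ for odd $k$. Both classes are closed under intersection. □

### 3.2. Encoding Moves by Sets of Items

Put $g=\lceil k/2\rceil-1$ and $H=rg+1$. We reduce from the truth of
$$\Phi=\exists\alpha_0\,\forall\beta_0\cdots\exists\alpha_g\,\forall\beta_g\ \ \varphi(\alpha_0,\beta_0,\dots,\alpha_g,\beta_g).$$
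Every block is a string of $\nu$ bits, except that $\alpha_0$ is the empty string if $k$ is odd.

Our game will have $H$ rounds. In each of them, the attacker must continue all the plays of $\Phi$ that earlier rounds have left unfinished. The defender may combine the items of two rounds only if the attacker has failed to do so. Because a packing may drop any items, the moves of a round must be readable from a small fraction of its items. We achieve this with Reed–Solomon codes; list-decodable codes also drive the hardness proof of Mossel and Umans (2002).

Since $r+1>\rho$, we can fix an integer constant $M>\rho$ with
$$(r+1)M>\rho(M+H). \tag{5}$$
Let $\Lambda=(2M+1)^H$, which is also a constant.

**Definition 2.** A *position of depth $t$*, for $0\le t\le g$, is a sequence $\pi=(\alpha_0,\beta_0,\dots,\beta_{t-1},\alpha_t)$. An *announcement* is a nonempty list of at most $\Lambda$ positions, the first of which has depth 0. A *reply* is a list of $\Lambda$ strings of $\nu$ bits. An announcement and a reply form a *record*, in which the $j$th position $\pi$ is paired with the $j$th string $\beta$.

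**Definition 3.** A record is *refuted* if it has a pair $(\pi,\beta)$ such that $\pi$ has depth $g$ and $\varphi(\pi,\beta)$ is false. A later record *answers* an earlier one if the following hold:

- neither record is refuted;
- for every pair $(\pi,\beta)$ of the earlier record with $\pi$ of depth less than $g$, the later announcement contains a position $(\pi,\beta,\alpha)$.

Otherwise, the two records *clash*.

Announcements and replies can be written with $d-1=O(\nu)$ bits. Put
$$\tau=8Md,\qquad s=M\tau,$$
and choose a prime $q$ with $s^4\le q\le2s^4$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$.

We regard coefficients as integers in $\{0,\dots,q-1\}$. The parities of the $d-1$ nonconstant coefficients of a polynomial form a bit string. We read this string as an announcement or as a reply, with a fixed default for malformed strings. Every announcement and every reply is encoded by some polynomial, and adding a constant does not change what a polynomial encodes.

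For $P,Q\in\mathcal P$, define the *cylinder* and the *curve*
$$\mathrm{Cyl}(P)=\{(x,P(x),z):x,z\in\mathbb F_q\},\qquad E(P,Q)=\{(x,P(x),Q(x)):x\in\mathbb F_q\}.$$
The record of this curve consists of the announcement encoded by $P$ and the reply encoded by $Q$.

A budget cannot force the attacker to leave a cylinder. The next notion lets the defender exploit sets that are far from all cylinders.

**Definition 4.** A subset of $\mathbb F_q^3$ is *noise* if it has at most $s$ points, no two of its points agree in both of the first two coordinates, and every cylinder contains at most $\tau$ of its points.

**Lemma 2.**

*(a) Noise can be recognized in polynomial time.*

*(b) For a set of at most $s$ points, fewer than $2M$ curves contain more than $\tau$ of its points.*

*(c) Let $R\subseteq\mathbb F_q^3$ with $|R|\ge q^2$. Then $R$ contains noise of size $s$, or there is a $P\in\mathcal P$ such that every reply is encoded by some $Q\in\mathcal P$ with $|R\cap E(P,Q)|\ge s$.*

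*Proof.* (a) Apply Theorem 2 to the first two coordinates. Its hypothesis holds because $2(s+1)/d\le(4M+1)^2$ and $(4M+1)d\le\tau$.

(b) Two distinct curves share fewer than $d$ points. Hence $2M$ such curves would together cover more than $2M\tau-2M^2d=7s/4$ points of the set, which is impossible.

(c) Suppose that $|R\cap\mathrm{Cyl}(P)|\ge sq$ for some $P$, and let $Q$ encode a given reply. The $q$ curves $E(P,Q+c)$ with $c\in\mathbb F_q$ partition $\mathrm{Cyl}(P)$ and encode the same reply. One of them contains at least $s$ points of $R$.

Otherwise, draw $s$ points from $R$ independently and uniformly. Two given draws agree in their first two coordinates with probability at most $q/|R|\le1/q$. A given draw lies in a given cylinder with probability less than $s/q$. The draws therefore fail to form noise of size $s$ with probability at most
$$\frac{s^2}{2q}+q^d\binom s\tau\Big(\frac sq\Big)^\tau\le\frac{s^2}{2q}+q^{d-\tau/2}<1.\qquad\square$$

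### 3.3. The Reduction

For $i=1,\dots,H$, let $U_i$ be a copy of $\mathbb F_q^3$. The items are the points of these disjoint blocks, and all profits are 1.

- In round $i$, the attacker pays 1 for an item of $U_i$ and 0 for any other item. His budget is $q^3-q^2$.
- In round $i\ge2$, the defender pays 1 for an item of $U_i$ and 0 for an item of $U_j$ with $j>i$. The other items are unaffordable. His budget is $s$.
- A set $Y$ is a packing if every part $Y\cap U_i$ has at most $s$ items and the parts can be labeled as follows. Each part is either labeled as noise, which it must then be, or labeled with a curve containing it. The records of the curves must clash pairwise. If $g=0$, we also require every such record to be refuted.

Packings are closed under taking subsets, and by Lemma 2(a) they can be verified in polynomial time from their labels. Write the verifier as a system of linear inequalities in binary variables, with input vector $y'$, and add the constraints $y-y'\le0$. This gives a system of the form (1).

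If $k$ is even, then $H\le m$. We fill up to $\ell$ levels with initial levels at which every item is unaffordable. If $k$ is odd, then $\ell=2H-1$ and round $H$ has no attack. In that case, we shrink $U_H$ to a cylinder whose announcement consists of the empty position alone. The whole construction takes polynomial time.

**Lemma 3.** *If $\Phi$ is true, then $\mathrm{OPT}\le(M+H)\tau$. If moreover $g=0$, then $\mathrm{OPT}\le\tau$.*

*Proof.* Fix a winning strategy for the existential player, and call a position *good* if its $\alpha$-entries follow this strategy. In round $i$, the attacker chooses a polynomial $P_i$ that announces only good positions. He then removes every item outside $Y_{i+1}$ and outside the cylinder $\mathrm{Cyl}(P_i)\subseteq U_i$. This is within his budget. For odd $k$, the construction has already made this choice in round $H$.

To define $P_i$, consider an earlier round $j>i$. Call a curve $E(P_j,Q)$ *heavy* if it contains more than $\tau$ items of $Y_j\cap U_j$. By Lemma 2(b), round $j$ has fewer than $2M$ heavy curves. The announcement of $P_i$ starts with the good position of depth 0. It also contains the good continuation $(\pi,\beta,\alpha)$ of every pair $(\pi,\beta)$, with $\pi$ of depth less than $g$, that occurs in the record of a heavy curve of an earlier round.

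If the $u$th announcement in order of play has length $n_u$, then $n_u\le1+2M(n_1+\dots+n_{u-1})$. Hence $n_u\le(2M+1)^{u-1}\le\Lambda$, and the strategy is well defined.

Under this strategy, the final packing satisfies
$$Y_1\cap U_i\subseteq Y_i\cap\mathrm{Cyl}(P_i)\quad\text{for all }i.$$
Suppose that the part $Y_1\cap U_i$ has more than $\tau$ items. Then it is not noise, so its label is a curve $E(P,Q)$. The polynomials $P$ and $P_i$ agree at more than $\tau\ge d$ arguments, so $P=P_i$. The curve is therefore heavy. Its record is not refuted, because all its positions are good.

If two parts had more than $\tau$ items, the later record would answer the earlier one, and $Y_1$ would not be a packing. Hence $|Y_1|\le s+(H-1)\tau\le(M+H)\tau$. If $g=0$, then $H=1$ and only refuted records are allowed, so $|Y_1|\le\tau$. □

**Lemma 4.** *If $\Phi$ is false, then $\mathrm{OPT}\ge(r+1)s$ for $g\ge1$, and $\mathrm{OPT}\ge s$ for $g=0$.*

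*Proof.* Let $\sigma$ be a winning strategy for the universal player, defined on all positions. Call a position *faithful* if its $\beta$-entries follow $\sigma$.

In round $i$, the set $U_i\setminus X_i$ has at least $q^2$ items. By Lemma 2(c), it has a subset $W_i$ of size $s$ that either is noise or lies on a curve whose record pairs every position $\pi$ with $\sigma(\pi)$. Label $W_i$ accordingly. For $i\ge2$, the defender plays $Y_i=Y_{i+1}\cup W_i$, which is legal. In round 1, all of $W_1,\dots,W_H$ are then available.

Assume $g\ge1$. We color the rounds. A round labeled as noise or with a refuted record gets color 0. Any other round is colored by the largest depth of a faithful position in its announcement. Such a position exists, since positions of depth 0 are faithful. Its depth is less than $g$, since a faithful position $\pi$ of depth $g$ makes $\varphi(\pi,\sigma(\pi))$ false. So at most $g$ colors occur.

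Suppose that a later record answers an earlier record of color $t$. The earlier record contains a faithful position $\pi$ of depth $t$. The later one then contains a position $(\pi,\sigma(\pi),\alpha)$, which is faithful and has depth $t+1$. Consequently, records of equal color clash.

Among the $H=rg+1$ rounds, some $r+1$ have the same color. The union of their sets $W_i$ is a packing, with the empty parts labeled as noise.

If $g=0$, every position is faithful. Then $W_1$ is noise or has a refuted record, so it is a packing. □

*Proof of hardness in Theorem 3.* Take $T=(M+H)\tau$ if $g\ge1$, and $T=\tau$ if $g=0$. If $\Phi$ is true, Lemma 3 gives $\mathrm{OPT}\le T$. If $\Phi$ is false, Lemma 4 gives $\mathrm{OPT}>\rho T$, by (5) and $M>\rho$. □

## 4. An Approximation Scheme for the Trilevel Knapsack Game

By Theorem 3, approximating a general trilevel game within a factor below two is as hard as solving it exactly. We now show that with a knapsack at the last level, an arbitrarily small constant error removes all three quantifiers.

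We write $w$ for the weights, $v$ for the attack costs, and $c$ for the fortification costs. A set $R$ is a *remainder* if $v(N\setminus R)\le C_2$. Put
$$K(R)=\max\{p(Y):Y\subseteq R,\ w(Y)\le C_1\},$$
$$\mathrm{val}(Z)=\min\{K(R):R\supseteq Z\text{ is a remainder}\}.$$
Then $\mathrm{OPT}=\max\{\mathrm{val}(Z):c(Z)\le C_3\}$.

**Theorem 4.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given a trilevel knapsack game, returns a set $Z$ with $c(Z)\le C_3$ and a number $t$ with*
$$(1-\varepsilon)\mathrm{OPT}\le t\le\mathrm{val}(Z).$$

All three budgets are respected exactly, so only profits may be rounded. We show that a fortification is characterized, up to a small error, by how its profit is distributed over a grid of constant size. The axes of the grid are the ratios $w_i/p_i$ and $v_i/p_i$. Our treatment of large items follows Chen et al. (2022). Cutting an order into pieces of equal mass is in the spirit of linear grouping (Fernandez de la Vega and Lueker 1981).

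### 4.1. Preprocessing

Assume that $1/\varepsilon\ge2$ is an integer and that $\mathrm{OPT}>0$. Put $\delta=\varepsilon^6$. The algorithm tries all relevant powers of two as a unit of profit, so we may assume
$$1/2<\mathrm{OPT}\le1.$$

An item is *small* if $p_i\le\delta$, and *large* otherwise. We cap the large profits at 1 and round them down to multiples of $\varepsilon\delta$. They remain at least $\delta$ and fall into at most $\varepsilon^{-7}$ *classes* of equal profit. Until §4.4, $p$ denotes the rounded profits, while $\mathrm{val}$ and $\mathrm{OPT}$ refer to the unrounded ones. Define
$$F(R)=\min\bigl\{1,\ \max\{p(Y):Y\subseteq R,\ w(Y)\le C_1\}\bigr\},$$
$$f(Z)=\min\{F(R):R\supseteq Z\text{ is a remainder}\}.$$
Capping does not affect values truncated at 1, and rounding loses at most an $\varepsilon$ fraction of each profit. Hence
$$\min\{1,\mathrm{val}(Z)\}-\varepsilon\le f(Z)\le\mathrm{val}(Z). \tag{6}$$

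For $u\in\{w,v,c\}$, the *$u$-order* lists the small items by nondecreasing $u_i/p_i$, with ties broken in a fixed way. Prefixes and intervals of these orders contain only small items.

### 4.2. Exchanging Small Items

The following lemma will be applied to each of the three budgets.

**Lemma 5.** *Let $A$ and $E$ be sets of small items, and let $\eta\ge0$. Suppose that $p(A\cap I)\le p(E\cap I)+\eta$ for every prefix $I$ of the $u$-order. Then some initial segment $E'$ of $E$ in the $u$-order satisfies*
$$u(E')\le u(A)\quad\text{and}\quad p(E')\ge p(A)-\eta-\delta.$$

*Proof.* If $p(A)\le\eta$, take $E'=\emptyset$. Otherwise, let $E'$ be the longest initial segment with $p(E')\le p(A)-\eta$. Since $p(E)\ge p(A)-\eta$ and all items are small, the profit bound holds.

For every prefix $I$, either $E'\subseteq I$ or $E'\cap I=E\cap I$. In the second case,
$$p(E'\setminus I)\le p(A)-\eta-p(E\cap I)\le p(A\setminus I).$$
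So $p(E'\setminus I)\le p(A\setminus I)$ in both cases.

Let $\theta_j$ be the $j$th ratio in the order, let $\theta_0=0$, and let $I_j$ be the prefix of length $j$. Every set $S$ of small items satisfies
$$u(S)=\sum_{j\ge1}(\theta_j-\theta_{j-1})\,p(S\setminus I_{j-1}).$$
The coefficients are nonnegative, so $u(E')\le u(A)$. □

**Lemma 6.** *Let $R$ and $R'$ have the same large items, and let $\eta\ge0$. If $\min\{1,p(R\cap I)\}\le p(R'\cap I)+\eta$ for every prefix $I$ of the $w$-order, then $F(R)\le F(R')+\eta+2\delta$.*

*Proof.* Take a best packing in $R$, and drop small items one at a time until its small part $A$ has profit at most 1. This lowers the truncated profit by at most $\delta$. Lemma 5 now applies with $u=w$ and with $E$ the set of small items of $R'$. Replacing $A$ by $E'$ gives a packing in $R'$ and loses at most $\eta+\delta$ more. □

**Lemma 7.** *Every set $Z$ has a subset $Z_0$ with at most $\varepsilon^{-13}$ large items, with small items of total profit at most $1+\delta$, and with $f(Z_0)\ge f(Z)-2\delta$.*

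*Proof.* In each class, keep the $1/\delta$ lightest items of $Z$, or all of them if there are fewer. Among the small items of $Z$, keep the shortest initial segment in the $w$-order that has profit at least 1, or all of them if there is no such segment.

Let $R\supseteq Z_0$ be a remainder. Then $R\cup Z$ is a remainder containing $Z$, so it suffices to prove $F(R\cup Z)\le F(R)+2\delta$. Let $R_1$ consist of $R$ and the small items of $Z$.

Suppose that a packing in $R\cup Z$ uses a discarded large item. If it also uses all $1/\delta$ kept items of that class, these items alone show that $F(R_1)=1$. Otherwise, we replace the discarded item by an unused kept one, which has the same profit and is not heavier. Repeating this step gives $F(R\cup Z)=F(R_1)$.

If a prefix $I$ of the $w$-order contains no discarded item, then $R_1\cap I=R\cap I$. If it contains one, then it contains all the kept small items, so $p(R\cap I)\ge1$. Lemma 6 with $\eta=0$ gives $F(R_1)\le F(R)+2\delta$. □

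### 4.3. Grid Fortifications

**Definition 5.** A *grid* partitions the $w$-order and the $v$-order into at most $3\varepsilon^{-2}$ intervals each. A *cell* is the intersection of one interval of each kind. A *grid set* consists of at most $\varepsilon^{-13}$ large items and, for every cell of some grid, an initial segment of that cell in the $c$-order.

A grid set is specified by its large items, the cut points, and one length per cell. Hence the grid sets can be enumerated in time $n^{O(\varepsilon^{-13})}$ once the items are sorted.

**Lemma 8.** *For $Z_0$ as in Lemma 7, there is a grid set $Z'$ with the same large items such that $c(Z')\le c(Z_0)$ and*
$$p(Z_0\cap J\cap I)\le p(Z'\cap J\cap I)+15\varepsilon^2 \tag{7}$$
*for every interval $J$ of the $w$-order and every prefix $I$ of the $v$-order.*

*Proof.* Scan each of the two orders, and close an interval as soon as its items from $Z_0$ have profit at least $\varepsilon^2$. The items left at the end form a last interval. This gives at most $(1+\delta)\varepsilon^{-2}+1\le3\varepsilon^{-2}$ intervals per order. In each of them, $Z_0$ has profit at most $2\varepsilon^2$.

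For every cell $\Gamma$, apply Lemma 5 with $u=c$, $A=Z_0\cap\Gamma$, $E=\Gamma$, and $\eta=0$. Let $Z'\cap\Gamma$ be the resulting segment. Its cost is at most that of $Z_0\cap\Gamma$, and its profit is smaller by at most $\delta$.

The cells contained in $J\cap I$ thus lose at most $9\varepsilon^{-4}\delta=9\varepsilon^2$ in total. Any other cell that meets $J\cap I$ lies in a $w$-interval split by $J$ or in a $v$-interval split by $I$. There are at most three such intervals, and $Z_0$ has profit at most $6\varepsilon^2$ in them. □

The sets $Z_0$ and $Z'$ may have very different attack costs. Nevertheless, every attack on $Z'$ can be converted into an almost equally effective attack on $Z_0$ that costs no more.

**Lemma 9.** *The set $Z'$ of Lemma 8 satisfies $f(Z')\ge f(Z_0)-18\varepsilon$.*

*Proof.* Let $R'\supseteq Z'$ be a remainder with $F(R')=f(Z')$. Scan the $w$-order, and close a *band* as soon as its items from $R'$ have profit at least $\varepsilon$. Stop after $1/\varepsilon$ closed bands or when the items run out. Any items outside the closed bands form one final band. In each of the first $1/\varepsilon$ bands, $R'$ has profit at most $\varepsilon+\delta$.

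For every band $J$, put
$$A_J=(Z_0\setminus R')\cap J,\qquad E_J=(Z'\setminus Z_0)\cap J.$$
Note that $A_J\subseteq Z_0\setminus Z'$. Subtracting $p(Z_0\cap Z'\cap J\cap I)$ from both sides of (7) therefore gives
$$p(A_J\cap I)\le p(E_J\cap I)+15\varepsilon^2$$
for every prefix $I$ of the $v$-order. By Lemma 5, there is a set $E_J'\subseteq E_J$ with
$$v(E_J')\le v(A_J),\qquad p(E_J')\ge p(A_J)-16\varepsilon^2.$$

Obtain $R$ from $R'$ by adding all sets $A_J$ and deleting all sets $E_J'$. The former are disjoint from $R'$, and the latter lie in $R'\setminus Z_0$. Hence $R\supseteq Z_0$ and $v(R)\ge v(R')$, so $R$ is a remainder. Moreover, $p(R\cap J)\le p(R'\cap J)+16\varepsilon^2$ for every band $J$.

Now let $I$ be a prefix of the $w$-order. If $I$ extends beyond the first $1/\varepsilon$ bands, then $p(R'\cap I)\ge1$. Otherwise, let $I^+$ be the union of the bands that meet $I$. Then
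$$p(R\cap I)\le p(R\cap I^+)\le p(R'\cap I^+)+16\varepsilon\le p(R'\cap I)+17\varepsilon+\delta.$$
Lemma 6 yields
$$f(Z_0)\le F(R)\le F(R')+17\varepsilon+3\delta\le f(Z')+18\varepsilon.\qquad\square$$

### 4.4. The Algorithm

It remains to compare the grid sets, for which we return to the original profits. Making the items of $Z$ unaffordable for the attacker gives a bilevel knapsack game with value $\mathrm{val}(Z)$. We compute an attack by Theorem 1 with $s=1$, evaluate the defender's reaction within a factor $1-\varepsilon$ by the knapsack PTAS, and divide by $1+\varepsilon$. This gives a number $t(Z)$ with
$$(1-2\varepsilon)\,\mathrm{val}(Z)\le t(Z)\le\mathrm{val}(Z). \tag{8}$$

**Algorithm 4.4.1** (Grid fortification)

```
BEST = 0;  Z_BEST = empty set
for unit = 1, 2, 4, ..., 2^ceil(log2 p(N)) do
    divide the original profits by unit and round them as in §4.1
    for every grid set Z with c(Z) <= C_3 do
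        compute t(Z) with the original profits
        if t(Z) > BEST then BEST = t(Z);  Z_BEST = Z
    end for
end for
return Z_BEST, BEST
```

*Proof of Theorem 4.* The running time is polynomial for fixed $\varepsilon$, and the returned number never exceeds the value of the returned set. If $\mathrm{OPT}=0$, there is nothing more to prove.

Otherwise, consider the unit for which $1/2<\mathrm{OPT}\le1$. Apply Lemmas 7–9 to an optimal fortification. Together with (6), they give a grid set $Z'$ with $c(Z')\le C_3$ and
$$\mathrm{val}(Z')\ge\mathrm{OPT}-\varepsilon-2\delta-18\varepsilon\ge(1-40\varepsilon)\mathrm{OPT}.$$
By (8), the returned number is at least $(1-42\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

## 5. Knapsack Games with More Levels

The knapsack game has a PTAS for one, two, and three levels. The next theorem shows that the pattern ends there, and that each further level restores one quantifier.

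**Theorem 5.** *Fix $\ell\ge4$ and $1<\rho<3/2$. For knapsack games with $\ell$ levels, $\mathrm{GAP}_\rho$ is $\Sigma^p_{\ell-3}$-complete if $\ell$ is even and $\Pi^p_{\ell-3}$-complete if $\ell$ is odd. Hardness holds even with unit profits and polynomially bounded data.*

### 5.1. Removing Three Levels

Choose $\varepsilon>0$ with $\rho(1-\varepsilon)\ge1$. After the move $S_4$, the players face a trilevel game in which the items of $S_4$ are unaffordable at level 3. Let $t(S_4)$ be the number that Theorem 4 returns for this game.

Consider the game that consists of the levels $\ell,\dots,4$ and has payoff $t(S_4)$. Its value lies between $(1-\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}$. Hence testing whether this value is at most $T$ decides $\mathrm{GAP}_\rho$. The test has $\ell-3$ alternating quantifier blocks and a polynomial-time matrix. Its first block is existential exactly when $\ell$ is even. This proves membership, for every $\rho>1$.

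### 5.2. The Remaining Levels Are Needed

We reduce from a formula $\Phi$ with variable blocks $V_\ell,\dots,V_4$, quantified in this order, and with a matrix $\varphi$ in conjunctive normal form without empty clauses. The block $V_j$ is existential for even $j$ and universal for odd $j$.

The construction uses the textbook reduction to vertex cover (Garey and Johnson 1979) and the two opposed knapsack constraints of Chen et al. (2022). Its escape variables serve the same purpose as the cheat-detection gadgets of Grüne et al. (2026).

**The graph.** For every universal variable $u$, add an *escape variable* $e_u$ to $V_4$. Let $\psi$ have the following clauses:

1. $D\vee\bigvee_u e_u$, for every clause $D$ of $\varphi$;
2. $x\vee\neg x\vee\bigvee_u e_u$, for every existential variable $x\notin V_4$;
3. $\neg e_u\vee u$ and $\neg e_u\vee\neg u$, for every universal variable $u$.

Create a vertex for every literal, and join the two literals of every variable in $V_4$. For every clause $D$ of $\psi$, create a clique with one new vertex per literal of $D$, and join each of these vertices to its literal. The literals of $V_5,\dots,V_\ell$ are called *outer*, and all other vertices are *inner*. Put
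$$\kappa=|V_4|+\sum_{D\in\psi}(|D|-1).$$

A vertex cover with at most $\kappa$ inner vertices contains exactly one literal of every variable in $V_4$, and omits exactly one vertex of every clause clique. The literal joined to an omitted clique vertex must be in the cover. This gives the following property.

> $(\ast)$ A set $L$ of outer literals extends to a vertex cover by at most $\kappa$ inner vertices if and only if, for some assignment of $V_4$, every clause of $\psi$ contains a literal of $L$ or a true literal of $V_4$.

**The last three levels.** The items are the vertices and the edges of the graph, each with profit 1. Number the vertices $1,\dots,\nu$. Give vertex $a$ the label $\lambda_a=a+2\nu a^2$, and let $\mu=\lambda_\nu$. Give the edge $\{a,b\}$ the label $7\mu-\lambda_a-\lambda_b$. For every item $i$, set
$$w_i=7\mu+\lambda_i,\qquad c_i^2=0,\qquad c_i^3=7\mu-\lambda_i,$$
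and let $C_1=28\mu$, $C_2=0$, and $C_3=14\mu$.

Adding the constraints of levels 1 and 3 shows that a set satisfying both has at most three items. A triple satisfies both exactly when its labels sum to $7\mu$. Vertex labels are at most $\mu$ and edge labels are at least $5\mu$, so such a triple has one edge and two vertices. For $a\ne b$, the sum $\lambda_a+\lambda_b$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$. The feasible triples are therefore exactly the edges together with their endpoints.

Edges will be unaffordable at level 4. If $S_4$ is not a vertex cover, the defender fortifies an uncovered edge with its endpoints and earns at least 3. If $S_4$ is a vertex cover, the attacker removes all unfortified items at level 2, and the defender earns at most 2.

**The upper levels.** At level $j\ge5$, the literals of $V_j$ cost 1, the literals of earlier blocks cost 0, and all other items are unaffordable. The budget is $|V_j|$. At level 4, outer literals cost 0, inner vertices cost 1, and edges are unaffordable. The budget is $\kappa$.

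For $j\ge5$, no literal of $V_j$ is blocked at level $j$. We say that those in $S_j$ are *claimed* by the player of level $j$, and the others by his opponent. A player can select his claimed literals at no cost in each of his later moves down to level 4. If he always does so, his opponent never selects them at these levels. Thus the attacker can ensure that $S_4$ contains all outer literals that he claimed, and the defender can ensure that it contains no others.

*Proof of hardness in Theorem 5.* We interpret the literals claimed by the attacker as true.

Suppose that $\Phi$ is true. The attacker retains his claimed literals and follows a winning strategy for $\Phi$ as long as the defender's moves define assignments. If they always do, then $(\ast)$ applies with all escape variables false.

If some move of the defender does not define an assignment, then by his budget it omits both literals of some variable $u$. The attacker claims both and retains them. Then $(\ast)$ applies with $e_u$ true and the other escape variables false. In both cases, the attacker can make $S_4$ a vertex cover, so $\mathrm{OPT}\le2$.

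Suppose that $\Phi$ is false. The defender retains his claimed literals and always selects exactly one literal of each variable in his current block. He follows a winning strategy as long as the attacker's moves define assignments.

Assume that $S_4$ is a vertex cover, and apply $(\ast)$ to its outer literals. The clauses of type 3 force all escape variables to be false. The clauses of type 2 then show that the attacker claimed a literal of every existential variable outside $V_4$. By his budgets, he claimed exactly one, so all his moves defined assignments. The clauses of type 1 now show that $\varphi$ is satisfied, although the defender followed a winning strategy. This contradiction gives $\mathrm{OPT}\ge3$.

Since $3>2\rho$, the choice $T=2$ completes the reduction. □

### 5.3. Consequences

We first return to the use of single-level solvers, which was our starting point.

**Corollary 1.** *Assume that the polynomial hierarchy does not collapse, and fix $\ell\ge2$. Consider polynomial-time algorithms that may call a MIP solver at unit cost. They can approximate the value of $\ell$-level knapsack games within every fixed factor $\rho>1$ if and only if $\ell\le4$. They cannot approximate the value of $\ell$-level monotone games within any constant factor.*

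*Proof.* The positive cases follow from Theorem 1, Theorem 4, and §5.1. In the other cases, Theorems 3 and 5 show that such algorithms would place $\Sigma_2^p$ or $\Pi_2^p$ inside $\mathrm P^{\mathrm{NP}}$. □

For knapsack games, a sufficiently large constant factor removes all the levels.

**Corollary 2.** *Fix $\ell\ge2$, let $h=\lceil\ell/2\rceil$, and fix $\rho>h(h+1)/2$. For knapsack games with $\ell$ levels, $\mathrm{GAP}_\rho$ can be solved in polynomial time.*

*Proof.* The window game $G[i,i]$ has at most two levels, and its packings are defined by $i$ knapsack constraints. Theorem 1 and the PTAS of Frieze and Clarke (1984) give a number $t_i$ with $\mathrm{OPT}[i,i]\le t_i\le(i+\varepsilon)\mathrm{OPT}[i,i]$. By Lemma 1,
$$\mathrm{OPT}\le\sum_{i=1}^h t_i\le\bigl(h(h+1)/2+h\varepsilon\bigr)\mathrm{OPT}.$$
It remains to choose $\varepsilon$ small enough. □

## 6. Conclusions

We have determined how accuracy trades against quantifiers in monotone interdiction games with a fixed number of levels. Cutting the game into $\lfloor\rho\rfloor$ windows gives a $\rho$-approximation, and no method reaches a lower level unless the polynomial hierarchy collapses. The knapsack structure is worth exactly three levels at every ratio strictly between 1 and $3/2$, provided $\ell\ge3$. This supports the emphasis of Caprara et al. (2016) on problem-specific methods: the small error that removes three quantifiers from the knapsack game removes none in general.

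Several questions remain. For knapsack games with $\ell\ge4$, we have not classified the ratios from $3/2$ to $h(h+1)/2$. The lower bound of Theorem 3 uses a general 0–1 program with auxiliary variables at the last level, and it would be interesting to obtain it for a specific problem such as maximum clique. For four or more levels, our results do not cover the variant in which attacks and fortifications are permanent.

Finally, the exponent of Algorithm 4.4.1 is far too large for computation, and we report no experiments. A natural next step is to test whether coarse grid sets give good incumbents for exact fortification algorithms.
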